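# Global minimization of piecewise-concave functions over polytopes by sampling active indices

Claude

*Autonomous unpublished manuscript*

We study the global minimization of a maximum of $m$ concave functions over a full-dimensional polytope in $\mathbb R^n$ with $q$ facets and diameter $D$. An oracle call returns only the objective value and the index of one active component. Our method stores, for each index, the convex hull of the points where it was returned, and draws the next point uniformly outside these hulls. For fixed $n$ and an $L$-Lipschitz objective, it certifies an $\varepsilon$-optimal point after $O\big((m+q)^n\ln^{n+2}((m+q)LD/\varepsilon)\big)$ expected calls. The exponent $n$ is optimal: on any fixed polytope, for $L=1$, large $m$ and $\varepsilon\le m^{-4}$, every randomized method needs $\Omega(m^n\ln(1/\varepsilon))$ calls. The analysis rests on a geometric inequality. If $m$ convex sets meet every ellipsoid of relative volume greater than $\delta\le 1/2$ in the polytope, then they cover all but a fraction $\delta\,(8n(m+q)\ln(2n/\delta))^n$ of it.

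*Key words:* Global optimization; Minmax problems; Piecewise-concave; Oracle complexity; Convex coverings

*MSC2020 subject classification:* 90C26; 90C47; 68Q25; 52A22

## 1. Introduction

This paper is about the problem

$$\min_{x\in X} f(x),\qquad f(x)\triangleq\max_{i\in I}f_i(x),\tag{1}$$

under the following assumptions:

- the components $f_i$, $i\in I=\{1,\dots,m\}$, are concave on $X$ (quasiconcavity suffices for our upper bounds);
- $X\subset\mathbb R^n$ is a known polytope with nonempty interior, $q$ facets and diameter $D$;
- $f$ is accessible only through an *index oracle*, which at $x\in X$ returns $f(x)$ and one index $i$ with $f_i(x)=f(x)$.

As in [8], we call (1) the Piecewise Concave Problem (PCP). The oracle gives no derivatives, and it cannot be asked to evaluate a chosen component.

Such an oracle is natural when evaluating $f$ means identifying a worst case. In a robust model it reports the worst scenario and its cost. When a facility must be placed far from convex obstacles, it reports the nearest obstacle and its distance. For reverse convex constraints, it names a violated constraint.

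Piecewise-concave functions were introduced by Zangwill [17]. Global approaches include model refinement [7] and enumeration of active sets [4, 15], both of which work with the individual components. Gaudioso, Giallombardo and Miglionico [8] proposed a local method in which trial points supply *indices* of components rather than subgradients. They combined it with global search heuristics, for which no guarantee is given. Their work raises the question of how much the indices alone reveal about the global minimum.

The closest earlier result is due to Bei, Chen and Zhang [3], who solve linear programs when the oracle names an arbitrary violated constraint. They maintain convex hulls of equally indexed points, as we do. They obtain the bound $(mn\ell)^{\operatorname{poly}(n)}$ for input size $\ell$, and a lower bound $\Omega(m^{\lfloor n/2\rfloor})$. Their analysis uses Kovalev's theorem [11] that the complement of $m$ convex sets has $O(m^n)$ connected components. Goldberg and Marmolejo-Cossío [9] learn a partition into disjoint convex regions from labels, with a number of queries polynomial in $m$ and $\ln(1/\varepsilon)$ in fixed dimension.

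Our goal is to determine the exponent of $m$ for PCP. We show that on a fixed polytope, for a 1-Lipschitz objective, large $m$ and $\varepsilon\le m^{-4}$, the number of calls needed lies between

$$\Omega\big(m^n\ln(1/\varepsilon)\big)\quad\text{and}\quad O\big(m^n\ln^{n+2}(1/\varepsilon)\big).$$

The upper bound is attained by a method that uses only the indices to choose its points. By contrast, an oracle returning a subgradient in place of the index requires $\Omega(\varepsilon^{-n})$ calls, already for $m=n+1$.

Sampling from the region not yet ruled out is a known device in active learning [5] and Lipschitz optimization [12], and is related to pure adaptive search [16]. The difficulty here is to prove that this region shrinks quickly. An answer may extend a hull by a thin spike of negligible volume, and up to $m$ different indices can be used in this way at the same location. Counting connected components does not control this effect.

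We prove instead a volumetric counterpart of Kovalev's theorem: the complement of $m$ convex sets in a polytope contains an ellipsoid carrying about a fraction $(m+q)^{-n}$ of its volume, up to logarithmic factors. For $m=1$ this recovers, up to one logarithm, the estimate of Bárány and Larman [2] for the wet part of a polytope.

Section 2 describes the algorithm. Section 3 proves the geometric inequality and derives the complexity bound. Section 4 contains the lower bounds, and §5 some conclusions.

## 2. Finding global minima of *PCP*

Throughout, $B$ is the Euclidean unit ball and $N\triangleq m+q$. Ellipsoids are open. For vectors $y_j\in\mathbb R^n$ and a set $T$ of $n$ indices, $\det y_T$ is the determinant of the corresponding vectors, and $\operatorname{cone}y_T$ is the set of their combinations with strictly positive coefficients.

Suppose that the oracle has been called at $x^{(1)},\dots,x^{(t)}$ and has returned the indices $i_1,\dots,i_t$. We define

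$$K_i\triangleq\operatorname{conv}\{x^{(s)}: i_s=i\},\qquad U\triangleq X\setminus\bigcup_{i\in I}K_i,$$

and call $U$ the *uncovered set*. Let $\hat x$ be a point of least objective value among $x^{(1)},\dots,x^{(t)}$.

**Lemma 1.** *If the components are quasiconcave, every $x\in X$ with $f(x)<f(\hat x)$ belongs to $U$.*

*Proof.* If $i_s=i$, then $f_i(x^{(s)})=f(x^{(s)})\ge f(\hat x)$. The set $\{f_i\ge f(\hat x)\}$ is convex, so it contains $K_i$. Hence $f\ge f(\hat x)$ on every $K_i$. $\square$

The volume of $U$ therefore bounds the volume of the set of points better than $\hat x$. This leads to the Piecewise-Concave Hull Sampling (PCHS) method, whose only parameter is a volume tolerance $\omega$.

**Algorithm 1** PCHS

**Input:** the polytope $X$ and a tolerance $\omega\in(0,1/2]$

**Output:** a point $\hat x\in X$

1. Set $U=X$, with all hulls empty. ▷ Initialization
2. Draw $x$ uniformly from $U$. ▷ Sampling
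3. Call the oracle at $x$, obtaining $f(x)$ and $i$, and update $\hat x$. ▷ Evaluation
4. Set $K_i=\operatorname{conv}(K_i\cup\{x\})$ and $U=U\setminus K_i$. ▷ Hull update
5. If $\operatorname{vol}U<\omega\operatorname{vol}X$, return $\hat x$. Otherwise go to 2. ▷ Stopping test

**Remark 1.** The method does not need to know $m$, since a hull is created when its index first appears. Objective values are used only for comparisons at Step 3.

**Remark 2.** For fixed $n$, the set $U$ is, up to a null set, a union of cells in an arrangement of polynomially many hyperplanes. Triangulating these cells implements Steps 2 and 5 with a number of real arithmetic operations polynomial in $t+q$.

## 3. Termination properties of PCHS

We use two classical results.

*John's theorem* (see [1]). Suppose that the largest ellipsoid in a convex body $Q$ is the interior of $p+B$. Then $Q\subseteq p+nB$. Moreover, there are finitely many unit vectors $u_j$ with $p+u_j\in\partial Q$, and weights $\lambda_j>0$, such that

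$$\sum_j\lambda_ju_j=0,\qquad \sum_j\lambda_ju_ju_j^\top=\mathrm{Id}.\tag{2}$$

*The net theorem* ([10]; see also [13, Chapter 10]). There is an absolute constant $c_1$ with the following property. For any probability measure on $\mathbb R^n$ and any $\alpha\in(0,1/2]$, a sample of $\lceil c_1n^2\alpha^{-1}\ln(1/\alpha)\rceil$ independent points meets every ellipsoid of measure greater than $\alpha$, with probability at least $1/2$. Here we use that ellipsoids, being defined by quadratic inequalities, have VC-dimension $O(n^2)$.

The first two lemmas show that a polytope containing only small ellipsoids has a basis of constraints with large determinant in almost every prescribed direction. Lemma 2 is a form of the Gale duality between chambers and triangulations, and we prove it directly.

**Lemma 2.** *Let $y_1,\dots,y_k$ span $\mathbb R^n$ and satisfy $\sum_jy_j=0$. Then*

$$V(w)\triangleq\sum_{T:\ w\in\operatorname{cone}y_T}|\det y_T|$$

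*takes the same value at all $w$ outside the hyperplanes spanned by the $y_j$.*

*Proof.* The function $V$ is constant on each open cell of the arrangement of these hyperplanes. It suffices to compare two adjacent cells. Let $H$ be the hyperplane between them, with unit normal $\nu$. Let $w^0$ be a point of their common facet that lies on no other hyperplane of the arrangement.

A full-dimensional cone contains exactly one of the two cells if and only if its index set is $T'\cup\{j\}$, where $y_{T'}$ is a basis of $H$, $w^0$ is a positive combination of $y_{T'}$, and $y_j\notin H$. It then contains the cell on the side of $y_j$.

Write $a_{T'}$ for the $(n-1)$-volume of the parallelepiped spanned by $y_{T'}$. The difference between the two values of $V$ is

$$\sum_{T'}a_{T'}\sum_j\nu^\top y_j=0.\qquad\square$$

**Lemma 3.** *Suppose that $Q=\{d: g_i^\top d<1,\ i=1,\dots,k\}$ is bounded, and let $\Delta$ be the largest volume of an ellipsoid in $Q$. For almost every $w\in\mathbb R^n$ there is a set $T$ of $n$ indices such that*

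$$w\in\operatorname{cone}g_T,\qquad |\det g_T|\ge\frac1{(n(n+1))^n\Delta}.$$

*Proof.* The statement is invariant under linear changes of variables. We may thus assume that the largest ellipsoid is the interior of $p+B$, so that $\Delta=\operatorname{vol}B$.

Take $u_j,\lambda_j$ as in (2), and put $\lambda_T=\prod_{j\in T}\lambda_j$. By Lemma 2, applied to $y_j=\lambda_ju_j$, the sum

$$V=\sum_{T:\ w\in\operatorname{cone}u_T}\lambda_T|\det u_T|$$

is the same for almost every $w$.

The set $B\cap\operatorname{cone}u_T$ contains the interior of the simplex spanned by $0$ and $u_T$. Integrating over $w\in B$, and using the Cauchy–Binet formula with (2), we obtain

$$V\operatorname{vol}B\ \ge\ \frac1{n!}\sum_T\lambda_T(\det u_T)^2=\frac1{n!}.$$

Taking traces in (2) gives $\sum_j\lambda_j=n$, whence $\sum_T\lambda_T\le n^n/n!$. Therefore, for almost every $w$, some $T$ with $w\in\operatorname{cone}u_T$ satisfies

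$$|\det u_T|\ge\frac1{n^n\operatorname{vol}B}.$$

Each contact point $p+u_j$ lies on a constraint hyperplane of $Q$, which is tangent there to $p+B$. The vector defining that constraint is $u_j/(1+u_j^\top p)$. Since $0\in Q\subseteq p+nB$, we have $0<1+u_j^\top p\le n+1$. Passing from the $u_j$ to these vectors preserves the cone and loses at most a factor $(n+1)^n$ in the determinant. $\square$

We can now prove the geometric inequality.

**Theorem 1.** *Let $K_1,\dots,K_m\subseteq\mathbb R^n$ be convex, let $U=X\setminus\bigcup_iK_i$, and let $\delta\in(0,1/2]$. If $U$ contains no ellipsoid of volume greater than $\delta\operatorname{vol}X$, then*

$$\operatorname{vol}U\le\delta\,\big(8nN\ln(2n/\delta)\big)^n\operatorname{vol}X.\tag{3}$$

*Proof.* Replace each $K_i$ by the closure of $K_i\cap X$, which removes only a null set from $U$, and discard empty sets. The statement is affinely invariant, so we may assume $B\subseteq X\subseteq nB$.

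We introduce at most $N$ convex functions $h_i$. For each set $K_i$ we take the distance from it. For each facet we take the signed distance from its hyperplane, positive inside $X$. On the open set

$$G\triangleq\{z: h_i(z)>\delta\ \text{ for all } i\}\subseteq U$$

these functions are continuously differentiable and take values in $(\delta,2n]$.

We first bound the volume of $U\setminus G$. By Steiner's formula and monotonicity of intrinsic volumes [14],

$$\operatorname{vol}\big((K_i+\delta B)\setminus K_i\big)\le\operatorname{vol}\big((X+\delta B)\setminus X\big)\le\big((1+\delta)^n-1\big)\operatorname{vol}X.$$

The points of $X$ within distance $\delta$ of its boundary lie outside the interior of $(1-\delta)X$. Their volume is thus at most $n\delta\operatorname{vol}X$. Consequently

$$\operatorname{vol}(U\setminus G)\le2^nN\delta\operatorname{vol}X.\tag{4}$$

For $z\in G$, define

$$g_i(z)\triangleq-\frac{\nabla h_i(z)}{h_i(z)},\qquad Q_z\triangleq\{d: g_i(z)^\top d<1\ \text{ for all } i\}.$$

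If $d\in Q_z$, convexity gives $h_i(z+d)\ge h_i(z)(1-g_i(z)^\top d)>0$ for every $i$. Hence $z+Q_z\subseteq U$. In particular, $Q_z$ is bounded and contains no ellipsoid of volume greater than $\delta\operatorname{vol}X$.

By Lemma 3 and Fubini's theorem, there is a single vector $w$ such that almost every $z\in G$ belongs to one of the Borel sets

$$G_T\triangleq\Big\{z\in G:\ w\in\operatorname{cone}g_T(z),\ \ |\det g_T(z)|\ge\frac1{(n(n+1))^n\,\delta\operatorname{vol}X}\Big\}.$$

Fix $T$ and consider the map

$$\Phi_T(z)\triangleq(\ln h_i(z))_{i\in T}.$$

Its Jacobian has absolute value $|\det g_T(z)|$. We claim that $\Phi_T$ is injective on $G_T$.

Suppose that $z\ne z'$ in $G_T$ have the same image. For $i\in T$, convexity and $h_i(z')=h_i(z)$ imply $g_i(z)^\top(z'-z)\ge0$. These vectors form a basis, so at least one inequality is strict. Since $w$ is a strictly positive combination of them, $w^\top(z'-z)>0$. Exchanging $z$ and $z'$ gives the opposite inequality, a contradiction.

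The image of $\Phi_T$ lies in a cube of side $\ln(2n/\delta)$. The area formula [6] therefore yields

$$\frac{\operatorname{vol}G_T}{(n(n+1))^n\,\delta\operatorname{vol}X}\le\int_{G_T}|\det g_T(z)|\,dz=\operatorname{vol}\Phi_T(G_T)\le\ln^n(2n/\delta).$$

There are at most $\binom Nn\le(eN/n)^n$ sets $T$, and $e(n+1)\le 6n$. Thus

$$\operatorname{vol}G\le\delta\,\big(6nN\ln(2n/\delta)\big)^n\operatorname{vol}X.$$

Adding (4) and using $\ln(2n/\delta)\ge1$ gives (3). $\square$

**Remark 3.** The injectivity step uses a principle behind enumeration methods for reverse convex programs [4, 15]: a nondegenerate solution also solves the convex program obtained by reversing its active constraints. Here we apply it to all levels of the $h_i$ at once and integrate.

**Remark 4.** For fixed $n$, the factor $m^n$ in (3) is necessary, as a grid of hyperplanes in the unit cube shows. At least $n-1$ logarithms are also necessary. To see this, take the single convex set

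$$K_1=\Big\{x\in[0,1]^n:\prod_j\min(x_j,1-x_j)\ge2^{-n}\delta\Big\}.$$

An ellipsoid in the cube lies in the largest box with the same center contained in the cube. Every uncovered ellipsoid therefore has volume at most $\delta$, whereas $\operatorname{vol}U=\Omega(\delta\ln^{n-1}(1/\delta))$.

The next result makes no assumption about the functions that generate the indices.

**Theorem 2.** *Suppose that each call returns an arbitrary element of $\{1,\dots,m\}$, possibly depending on all calls made so far. Then PCHS terminates almost surely. Its expected number of calls is at most*

$$(c_0n)^{2n}\,N^n\ln^{n+2}(N/\omega),\tag{17}$$

*where $c_0$ is an absolute constant.*

*Proof.* Put

$$\Lambda=\ln(N/\omega),\qquad\alpha=(200n^2N\Lambda)^{-n},\qquad\tau=\lceil c_1n^2\alpha^{-1}\ln(1/\alpha)\rceil.$$

Since $N\ge n+2$ and $\omega\le1/2$, we have $\Lambda\ge\ln6$, and so $\ln 200\le3\Lambda$. It follows that

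$$\ln(1/\alpha)\le7n\Lambda,\qquad\ln\frac{2n}{\alpha\omega}\le9n\Lambda.$$

For the analysis, generate the points of PCHS in phases. At the start of a phase let $U_0$ be the uncovered set, and draw $\tau$ independent uniform points from $U_0$. Examine them in order, calling the oracle at a point only if it is still uncovered. Each accepted point is conditionally uniform on the current uncovered set. This procedure therefore has the same law as PCHS, and it makes at most $\tau$ calls per phase.

Conditionally on the past, with probability at least $1/2$ the $\tau$ points meet every ellipsoid in $U_0$ of volume greater than $\alpha\operatorname{vol}U_0$. Call such a phase *successful*.

At the end of a completed phase, none of its $\tau$ points is uncovered, whatever indices were returned. After a successful phase, Theorem 1 thus applies with

$$\delta=\alpha\,\frac{\operatorname{vol}U_0}{\operatorname{vol}X}\in[\alpha\omega,\alpha].$$

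It gives

$$\operatorname{vol}U\le\alpha\,(72n^2N\Lambda)^n\operatorname{vol}U_0\le\tfrac12\operatorname{vol}U_0.$$

The uncovered set never grows, so the algorithm stops within $\lfloor\log_2(1/\omega)\rfloor+1$ successful phases. The expected number of phases is at most twice this number, which is $O(\Lambda)$. Multiplying by $\tau=O\big(n^3(200n^2N\Lambda)^n\Lambda\big)$ proves the bound. $\square$

**Corollary 1.** *Let the components be quasiconcave. The output of PCHS always satisfies*

$$\operatorname{vol}\{x\in X: f(x)<f(\hat x)\}<\omega\operatorname{vol}X.$$

*Suppose also that $f$ is $L$-Lipschitz and $0<\varepsilon\le LD/2$, and take $\omega=(\varepsilon/(LD))^n$. Then $f(\hat x)\le\min_Xf+\varepsilon$. For fixed $n$, the expected number of calls is*

$$O\big(N^n\ln^{n+2}(NLD/\varepsilon)\big).$$

*Proof.* The first assertion follows from Lemma 1 and the stopping test.

Let $x^*$ be a minimizer and suppose that $f(\hat x)>f(x^*)+\varepsilon$. Then $f<f(\hat x)$ throughout the set

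$$x^*+\frac{\varepsilon}{LD}(X-x^*)\subseteq X.$$

This set has volume $\omega\operatorname{vol}X$, contradicting the first assertion. The number of calls follows from Theorem 2. $\square$

**Corollary 2.** *Let $C_1,\dots,C_m$ be unknown convex sets. Suppose that at $x\in X$ an oracle either names a set containing $x$ or declares $x$ feasible, meaning that $x\notin\bigcup_iC_i$. With an expected number of calls bounded as in Theorem 2, one can either find a feasible point or certify that the feasible set has volume less than $\omega\operatorname{vol}X$.*

*Proof.* Run PCHS on the returned indices, stopping if a point is declared feasible. Since $K_i\subseteq C_i$, the feasible set remains inside $U$. $\square$

Taking the $C_i$ to be halfspaces gives the setting of [3], and reduces the exponent of $m$ in the number of calls to $n$.

**Remark 5.** If $m$ is known, all $\tau$ points of a phase can be evaluated in parallel. The same proof then gives $O(\ln(1/\omega))$ expected rounds. Replacing each sample by a fixed successful one, which exists by the net theorem, gives a deterministic method. Its bounds on calls and rounds hold in the worst case.

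## 4. Lower complexity bounds

In this section $X$ is fixed, and constants may depend on it. A method *solves* a class of instances if, for every instance and every valid oracle, it returns an $\varepsilon$-optimal point with probability at least $2/3$. By Markov's inequality, stopping PCHS after three times the bound of Theorem 2 gives such a method for Lipschitz instances of PCP.

**Theorem 3.** *There are $c>0$ and $m_0$, depending only on $X$, such that the following holds for $m\ge m_0$ and $0<\varepsilon\le m^{-4}$. Any randomized method that solves PCP for $m$ concave 1-Lipschitz components needs at least $c\,m^n\ln(1/\varepsilon)$ calls in the worst case. This remains true if the oracle also returns a supergradient of the indicated component.*

*Proof.* We construct $\Omega(m^n)$ locations, each of which takes logarithmically many calls to inspect. Only one of them hides negative objective values.

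*The locations.* Let

$$r=\Big\lfloor\frac m{2n+2}\Big\rfloor-1,\qquad\gamma=\frac1{2n+2},\qquad H=\Big\{u\in\mathbb R^{n+1}:\sum_{j=0}^nu_j=0\Big\}.$$

Identify $\mathbb R^n$ with $H$ through a similarity of ratio $\sigma=O(r)$, chosen so that $X$ contains $\{u\in H:\|u\|_\infty\le r+1\}$. Then $\|u\|=O(r)$ on $X$.

Let $P$ be the set of integer points $p\in H$ with $\|p\|_\infty\le r$. Thus $|P|=\Omega(m^n)$. For $p\in P$ and $0\le j\le n$, define the affine function

$$\ell_{p,j}(u)=u_j-p_j+\eta\Big(\|u-p\|^2-\|u\|^2+(n+1)(2p_ju_j-p_j^2)\Big),$$

where $\eta=\eta_0/r^2$. Direct calculation on $H$ gives

$$\sum_j\ell_{p,j}=0,\qquad \ell_{p',j}(u)-\ell_{p,j}(u)=\eta\big(\|u-p'\|^2-\|u-p\|^2\big)\quad\text{if }p'_j=p_j.\tag{5}$$

The affine map $u\mapsto(\ell_{p,j}(u))_j$ from $H$ to $H$ has linear part $\mathrm{Id}+O(\eta r)$, and its value at $p$ is $O(\eta r^2)$. We can therefore fix a small constant $\eta_0>0$ such that $\eta\le\gamma/8$ and:

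- (a) each $\ell_{p,j}$ is 2-Lipschitz and differs from $u_j-p_j$ by at most $\gamma/8$ on $X$;
- (b) for every $s\in H$ with $\|s\|_\infty\le\eta/4$, the equations $\ell_{p,j}(u)=s_j$, $0\le j\le n$, have a solution with $\|u-p\|_\infty\le\gamma/4$.

*The instances.* Put $\beta=4\sigma\varepsilon$. Since $\varepsilon\le m^{-4}$, we have $\eta/\beta=\Omega(\varepsilon^{-1/4})$. In particular, $\beta\le\eta/2$ for large $m$.

Let $\Gamma$ be the set of multiples of $2n\beta$ in $[0,\eta/4]$. Independently for each $p\in P$, choose $s_p=\xi_p(1,-1,0,\dots,0)$ with $\xi_p$ uniform in $\Gamma$. Also choose $p^*\in P$ uniformly and independently.

The components are indexed by pairs $(j,a)$ with $0\le j\le n$ and $a\in\{-r-1,\dots,r\}$. There are at most $m$ such pairs, and we repeat components if necessary. Define $f_{j,a}(u)$ as the minimum of the following terms:

- the constant $0$;
- $a+1-\gamma-u_j$, if $a<r$;
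- $u_j-a+\tfrac12$, if $a\ge-r$;
- $\ell_{p,j}(u)-s_{p,j}-\beta\,\mathbf 1[p=p^*]$, for every $p\in P$ with $p_j=a$.

These functions are concave, nonpositive and 2-Lipschitz.

Consider the point given by (b) for $p^*$ and $s_{p^*}$. There every component is at most $-\beta$: use the second term when $a<p^*_j$, the third when $a>p^*_j$, and the last when $a=p^*_j$.

After division by $2\sigma$, the components are 1-Lipschitz in the original coordinates and the minimum is at most $-2\varepsilon$. A successful method must therefore return a point where $f<0$.

*The answers.* Let $Z_p=\{u\in H:\|u-p\|_\infty\le\gamma\}$. These zones are pairwise disjoint. We define reference answers that do not depend on $p^*$. They always report the value zero and the zero supergradient.

Suppose first that $u$ is in no zone. Then some pair $(j,a)$ satisfies

$$a+\gamma/4\le u_j\le a+1-\gamma,$$

where the left inequality is omitted for $a=-r-1$ and the right one for $a=r$. Indeed, otherwise each $u_j$ is within distance less than $\gamma$ of an integer $p_j\in[-r,r]$. This forces $\sum_jp_j=0$, and hence $u\in Z_p$.

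By (a) and $\eta/4+\beta\le\gamma/8$, this pair has $f_{j,a}(u)=0$. The reference answer is the first such pair.

Suppose next that $u\in Z_p$. The reference answer is $(j,p_j)$, where $j$ is the first maximizer of $\ell_{p,j}(u)-s_{p,j}$. This maximum is nonnegative by (5).

For $p'\in P\setminus\{p\}$, integrality gives

$$\|u-p'\|^2-\|u-p\|^2\ge(1-2\gamma)\|p'-p\|^2\ge1.$$

By (5), the term of $f_{j,p_j}(u)$ associated with any such $p'$ is at least $\eta-\eta/2-\beta\ge0$. The second and third terms are nonnegative as well.

Say that $u$ *hits* $p$ if $u\in Z_p$ and

$$\max_j\big(\ell_{p,j}(u)-s_{p,j}\big)<\beta.$$

We have shown that $f(u)=0$, and that the reference answer is valid, unless $u$ hits $p^*$. We let the oracle use the reference answer at all other points.

A hit implies $|\ell_{p,0}(u)-\xi_p|<n\beta$, because the numbers in the maximum sum to zero. A given point can thus hit $p$ for at most one value of $\xi_p$.

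*Counting.* Fix the random choices of the method and count its output as a call, giving at most $M$ calls in all. Run it with the reference answers. This run agrees with the actual run up to the first hit of $p^*$. The success probability is therefore at most the expected fraction of locations hit in the reference run.

Let

$$k=\lfloor\log_{n+1}(|\Gamma|/3)\rfloor=\Omega(\ln(1/\varepsilon)).$$

At most $M/k$ zones receive more than $k$ calls.

Now fix $p$ and all $\xi_{p'}$ with $p'\ne p$. Each call in $Z_p$ is determined by the preceding answers in $Z_p$, and each answer has $n+1$ possibilities. The first $k$ calls in this zone thus range over at most $(n+1)^k$ points. They hit $p$ with probability at most $(n+1)^k/|\Gamma|\le1/3$.

Averaging over the random choices of the method, we obtain

$$\frac23\le\frac13+\frac M{k|P|}.$$

Hence $M\ge k|P|/3=\Omega(m^n\ln(1/\varepsilon))$. $\square$

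Finally, a standard packing argument shows that the index is essential.

**Proposition 1.** *Suppose that the oracle returns $f(x)$ and a Clarke subgradient of $f$, but no index. Then solving PCP for $n+1$ concave 1-Lipschitz components requires $\Omega(\varepsilon^{-n})$ calls as $\varepsilon\to0$.*

*Proof.* Let $u_0,\dots,u_n$ be unit vectors forming a regular simplex centered at the origin. For $z\in X$, consider

$$f^z(x)=\max_j\min\{0,\ u_j^\top(x-z)-2\varepsilon\}.$$

Then $f^z(z)=-2\varepsilon$, while $f^z$ vanishes outside the closed ball of radius $2n\varepsilon$ about $z$.

Choose $z$ uniformly among $\Omega(\varepsilon^{-n})$ points of $X$ whose balls are disjoint. Until a call enters the correct ball, all values and subgradients are zero. Each call, and the output, can enter at most one ball, which proves the bound. $\square$

## 5. Conclusions

For Lipschitz piecewise-concave objectives on a fixed $n$-dimensional polytope, the index-oracle complexity of global minimization is $m^n$, up to powers of $\ln(1/\varepsilon)$, when $m$ is large and $\varepsilon\le m^{-4}$. Uniform sampling outside the hulls of equally indexed points attains this bound and certifies its output.

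A factor $\ln^{n+1}(1/\varepsilon)$ remains between our upper and lower bounds, and we do not know whether $O(m^n\ln(1/\varepsilon))$ calls suffice. The lower bound uses nonlinear components, so it does not settle the exponent for the linear problem of [3]. Our guarantees are exponential in $n$ and are intended for small dimension. We have not tested the method numerically.
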